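# On the largest ansatz spaces that preserve the complete eigenstructure of a matrix polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every pencil in a block Kronecker ansatz space of Faßbender and Saltenberger is a strong linearization of the underlying matrix polynomial, and its minimal indices are those of the polynomial up to two fixed shifts. We determine how large a vector space with this property can be. For every real or complex matrix polynomial of degree at least two, square or rectangular, regular or singular, and for each of its block Kronecker ansatz spaces, we construct a space with the same property and the largest possible dimension. This dimension always exceeds that of the block Kronecker ansatz space, and it is given by an explicit formula in the minimal indices and the number of eigenvalues. The new space is described by two matrix algebras, which also yield a necessary and sufficient condition for a pencil in it to have the required eigenstructure. More generally, we find the largest dimension of a vector space of pencils with any prescribed generic Kronecker canonical form.

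## 1. Introduction

Let $P(\lambda)=\sum_{i=0}^kP_i\lambda^i$ be an $m\times n$ matrix polynomial of degree $k\ge2$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Vector spaces in which almost every pencil is a strong linearization of $P$ have been studied since the introduction of $\mathbb L_1(P)$ and $\mathbb L_2(P)$ in [16]. For square $P$ these spaces have dimension $k(k-1)n^2+k$. Their behavior for singular $P$ is described in [6].

A construction that also covers rectangular polynomials starts from the block Kronecker pencils of [8]. Write $k=\epsilon+\eta+1$ with integers $\epsilon,\eta\ge0$ and put $s=\epsilon n+\eta m$. Let $\Lambda_\kappa=[\lambda^\kappa\ \cdots\ \lambda\ 1]^T$, and let $L_\kappa$ be the $\kappa\times(\kappa+1)$ pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal. If a pencil $\Sigma$ satisfies $(\Lambda_\eta^T\otimes I_m)\Sigma(\Lambda_\epsilon\otimes I_n)=P$, then the $(m+s)\times(n+s)$ pencil

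$$\mathcal F_{\eta,P}=\begin{bmatrix}\Sigma&L_\eta^T\otimes I_m\\ L_\epsilon\otimes I_n&0\end{bmatrix}\tag{1}$$

is a strong linearization of $P$. Its right and left minimal indices are those of $P$ increased by $\epsilon$ and $\eta$, respectively [8, Thm. 5.2].

Faßbender and Saltenberger [10, Thms. 1–3] embed (1) in the *block Kronecker ansatz space* $\mathbb G_{\eta+1}(P)$, which was found independently in [4]. They prove that

$$\dim\mathbb G_{\eta+1}(P)=s^2+(k-1)mn+1\tag{2}$$

and that almost every pencil in this space is strictly equivalent to (1). Hence almost every pencil in it reveals the complete eigenstructure of $P$, minimal indices included.

Related work treats other polynomial bases [11, 17], generalized linearizations of rectangular polynomials [5], and the double ansatz space of a singular polynomial [9]. For regular $P$, the duality in [18] places $\mathbb L_1(P)$ and $\mathbb L_2(P)$ in the spaces of all left or right multiples of a companion form. These papers construct and analyze particular spaces. To our knowledge, they leave open how large a space can be if almost all of its pencils are to have a prescribed complete eigenstructure.

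We answer this question for every Kronecker canonical form. Given any pencil $\mathcal F$, we construct matrix algebras $\mathfrak a$ and $\mathfrak b$ such that

$$\mathbb A(\mathcal F)=\mathfrak a\mathcal F+\mathcal F\mathfrak b$$

has the following properties.

- Almost every pencil in $\mathbb A(\mathcal F)$ is strictly equivalent to $\mathcal F$, and no vector space of larger dimension has this property (Theorem 1).
- A pencil in $\mathbb A(\mathcal F)$ is strictly equivalent to $\mathcal F$ if and only if it equals $A\mathcal FB$ with nonsingular $A\in\mathfrak a$ and $B\in\mathfrak b$ (Theorem 2).
- The two algebras and the dimension can be read off from the Kronecker form of $\mathcal F$ (Theorem 3).

Applied to (1), this replaces (2) by the best possible dimension, which is strictly larger for every $P$ and every $\eta$ (Theorem 4). For singular $P$, our explicit description uses the Kronecker form of (1). We claim neither that $\mathbb A(\mathcal F_{\eta,P})$ contains $\mathbb G_{\eta+1}(P)$ nor that it is the only space of its dimension.

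The closest classical results are the theorems of Flanders [12] on spaces of matrices of bounded rank and of Gerstenhaber [14] on spaces of nilpotent matrices. Our upper bound begins with a second-order expansion in the manner of Flanders. The extremal problem it leads to is the one that describes the noncommutative rank [13], and the lattice argument in Lemma 1 is standard in that setting [15]. The proof that the extremal subspaces are algebras resembles Hamidoune's method of atoms, whose linear version appears in [1]. The shape of the dimension formula was suggested by the polytopes in [2], although no result of that paper is used.

Section 2 fixes the notation. The spaces $\mathbb A(\mathcal F)$ are constructed in Section 3 and computed in Section 4. Section 5 compares them with the block Kronecker ansatz spaces, and Section 6 concludes.

## 2. Basic Notation

We identify the pencil $\lambda X_1+X_0$ with its homogeneous form $\lambda X_1+\mu X_0$. The size of a pencil $Y$ is denoted by $m_Y\times n_Y$. Two pencils are *strictly equivalent* if one arises from the other by pre- and postmultiplication with constant nonsingular matrices. For pencils $Y,Z$ we put

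$$\operatorname{Hom}(Y,Z)=\{(A,B)\mid AY=ZB\},\qquad T_{ZY}=\{AY+ZB\},$$

where $A$ and $B$ are constant matrices of sizes $m_Z\times m_Y$ and $n_Z\times n_Y$. The sets of first and second components of $\operatorname{Hom}(Y,Z)$ are written $\operatorname{Hom}_\ell(Y,Z)$ and $\operatorname{Hom}_r(Y,Z)$. For an $M\times N$ pencil $\mathcal F$ we abbreviate

$$T(\mathcal F)=T_{\mathcal F\mathcal F},\qquad E(\mathcal F)=\operatorname{Hom}(\mathcal F,\mathcal F).$$

A space of matrices is called *full* if it contains all matrices of its size. We write $t_+=\max\{t,0\}$.

### 2.1. Ansatz Spaces of a Given Type

"Almost every" means "outside a proper algebraic subset".

**Definition 1 (Type of an Ansatz Space).** A vector space of pencils is *of type* $\mathcal F$ if almost every pencil in it is strictly equivalent to $\mathcal F$. The largest dimension of such a space is denoted by $d(\mathcal F)$.

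Over $\mathbb C$, the strict equivalence class of $\mathcal F$ is a smooth variety that is open in its Zariski closure, and $(U,V)\mapsto U\mathcal FV$ is a submersion onto it (see [3, §1.8]). So a space is of type $\mathcal F$ as soon as the class is Zariski dense in it. Real pencils that are strictly equivalent over $\mathbb C$ are so over $\mathbb R$. Thus a real space is of type $\mathcal F$ if and only if its complexification is.

**Remark 1.** A strong linearization of $P$ is a pencil with the same finite and infinite elementary divisors and the same numbers of left and right minimal indices as $P$. Those of a fixed size form finitely many strict equivalence classes. Therefore every vector space in which almost every pencil is a strong linearization of $P$ is of type $\mathcal F$ for some strong linearization $\mathcal F$.

### 2.2. Kronecker Blocks

By Kronecker's theorem, every pencil is strictly equivalent to a direct sum of *singular blocks* $L_c$ and $L_a^T$ with $a,c\ge0$ and at most one *regular block* $R$. We do not decompose $R$ further. Its order $\delta$ is the number of finite and infinite eigenvalues, counted with algebraic multiplicity.

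Fix an integer $\omega\geq2$ that exceeds all minimal indices by at least two, and define the *position* of a block by

$$\pi(L_c)=c,\qquad \pi(R)=\omega,\qquad\pi(L_a^T)=2\omega-a .$$

Transposition reverses the order of the positions. For two blocks put

$$h(Y,Z)=(m_Ym_Z+n_Yn_Z-2m_Zn_Y)_+ .$$

Explicitly, $h(Y,Z)=(\pi(Y)-\pi(Z)+1)_+$ for two right or two left singular blocks. Further, $h(L_a^T,L_c)=a+c$ and $h(R,L_c)=h(L_a^T,R)=\delta$. All other values, including $h(R,R)$, are zero.

We use the following standard fact, on which the codimension count in [7] rests. If the blocks $Y$ and $Z$ are not both regular, then

$$\dim\operatorname{Hom}(Y,Z)=h(Y,Z),\tag{3}$$

and consequently

$$T_{ZY}\text{ contains all }m_Z\times n_Y\text{ pencils}\iff\pi(Z)\le\pi(Y)+1.\tag{4}$$

The projection of $\operatorname{Hom}(Y,Z)$ onto $\operatorname{Hom}_\ell(Y,Z)$ is injective if $Z\ne L_0$. The projection onto $\operatorname{Hom}_r(Y,Z)$ is injective if $Y\neq L_0^T$.

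## 3. Ansatz Spaces of Largest Dimension

Throughout this section $\mathcal F$ is an arbitrary $M\times N$ pencil.

**Definition 2 (Pairs).** Let $Y$ be a pencil. A *$Y$-pair for $\mathcal F$* consists of subspaces $\mathfrak a\subseteq\mathbb F^{M\times m_Y}$ and $\mathfrak b\subseteq\mathbb F^{n_Y\times N}$ such that

$$AYB\in T(\mathcal F)\qquad\text{for all }A\in\mathfrak a,\ B\in\mathfrak b .$$

Its *size* is $\dim\mathfrak a+\dim\mathfrak b$. The largest size is denoted by $\nu(\mathcal F,Y)$, and pairs of this size are called *optimal*.

**Lemma 1.** *Let $\mathcal F$ and $Y$ be pencils.*

1. *In an optimal pair, each component is the largest subspace that forms a pair with the other. In particular, $\operatorname{Hom}_\ell(Y,\mathcal F)\subseteq\mathfrak a$ and $\operatorname{Hom}_r(\mathcal F,Y)\subseteq\mathfrak b$.*
2. *There is exactly one optimal pair for which $\dim\mathfrak a$ is largest. Its first component contains the first component of every optimal pair. We call it the* leading pair.
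3. *For real $\mathcal F$ and $Y$, the leading pair over $\mathbb C$ is the complexification of the leading pair over $\mathbb R$.*

*Proof.* The first claim follows from optimality and the definition of $T(\mathcal F)$.

If $(\mathfrak a,\mathfrak b)$ and $(\mathfrak a',\mathfrak b')$ are optimal, then $(\mathfrak a+\mathfrak a',\mathfrak b\cap\mathfrak b')$ and $(\mathfrak a\cap\mathfrak a',\mathfrak b+\mathfrak b')$ are pairs whose sizes add up to $2\nu(\mathcal F,Y)$. So both are optimal, which gives the second claim.

For real data, uniqueness shows that the complex leading pair is stable under conjugation. It is therefore the complexification of a real pair. Since every real pair can be complexified, this real pair is leading. ∎

We will often use uniqueness in the following form: a pair whose two components have the same dimensions as those of the leading pair *is* the leading pair. By Lemma 1 and Section 2.1, we may argue over $\mathbb C$ whenever this is convenient.

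**Lemma 2.** *Every space $\mathbb V$ of type $\mathcal F$ satisfies $\dim\mathbb V\le\nu(\mathcal F,\mathcal F)-\dim E(\mathcal F)$.*

*Proof.* After a strict equivalence we may assume $\mathcal F\in\mathbb V$. Let $\mathcal E\in\mathbb V$. For small $t$ the pencil $\mathcal F+t\mathcal E$ lies in the class of $\mathcal F$. Lifting this curve through the submersion of Section 2.1 gives

$$\mathcal F+t\mathcal E=(I+tA+t^2A_2+\cdots)\,\mathcal F\,(I+tB+t^2B_2+\cdots).$$

The coefficients of $t$ and $t^2$ show that $\mathcal E=A\mathcal F+\mathcal FB$ and $A\mathcal FB\in T(\mathcal F)$.

Any other representation of $\mathcal E$ in this form uses $A+A_0$ and $B-B_0$ with $A_0\mathcal F=\mathcal FB_0$. We have

$$(A+A_0)\mathcal F(B-B_0)=A\mathcal FB+\mathcal FB_0B-(A+A_0)A_0\mathcal F\in T(\mathcal F).$$

Hence $A\mathcal FB\in T(\mathcal F)$ holds on the whole space

$$\widetilde{\mathbb V}=\{(A,B)\mid A\mathcal F+\mathcal FB\in\mathbb V\},$$

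whose dimension is $\dim\mathbb V+\dim E(\mathcal F)$.

Let $\mathfrak a=\{A\mid(A,0)\in\widetilde{\mathbb V}\}$, and let $\mathfrak b$ be the set of second components of $\widetilde{\mathbb V}$. For $A\in\mathfrak a$ and $(A',B)\in\widetilde{\mathbb V}$, both $(A+A')\mathcal FB$ and $A'\mathcal FB$ lie in $T(\mathcal F)$, and so does their difference. Thus $(\mathfrak a,\mathfrak b)$ is an $\mathcal F$-pair of size $\dim\widetilde{\mathbb V}$. ∎

Only terms of order at most two entered this bound. It is sharp because of the next lemma.

**Lemma 3.** *Let $(\mathfrak a,\mathfrak b)$ be the leading $\mathcal F$-pair for $\mathcal F$. Then $\mathfrak a$ and $\mathfrak b$ are algebras with identity, $E(\mathcal F)\subseteq\mathfrak a\times\mathfrak b$, and*

$$A\mathcal FB\in\mathfrak a\mathcal F+\mathcal F\mathfrak b\qquad\text{for all }A\in\mathfrak a,\ B\in\mathfrak b.\tag{5}$$

*Proof.* Lemma 1 gives $E(\mathcal F)\subseteq\mathfrak a\times\mathfrak b$. In particular, both spaces contain the identity and are spanned by their nonsingular elements.

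Let $\mathcal N=\mathbb F^{M\times M}\mathcal F$. The linear map

$$\theta:\mathbb F^{N\times N}\to T(\mathcal F)/\mathcal N,\qquad B\mapsto\mathcal FB+\mathcal N,$$

is onto, and its kernel $\operatorname{Hom}_r(\mathcal F,\mathcal F)$ lies in $\mathfrak b$.

Fix a nonsingular $A\in\mathfrak a$. Since $A\mathcal N=\mathcal N$, premultiplication by $A$ is a bijection of the space of all $M\times N$ pencils modulo $\mathcal N$. It maps $\theta(\mathfrak b)$ into $T(\mathcal F)/\mathcal N$, because $(\mathfrak a,\mathfrak b)$ is a pair. Therefore

$$\mathfrak b'=\theta^{-1}\big(A\,\theta(\mathfrak b)\big)$$

has the same dimension as $\mathfrak b$.

For $B'\in\mathfrak b'$ we can write $\mathcal FB'=A\mathcal FB+C\mathcal F$ with $B\in\mathfrak b$. Then, for every $A'\in\mathfrak a$,

$$A'A^{-1}\mathcal FB'=A'\mathcal FB+A'A^{-1}C\mathcal F\in T(\mathcal F).$$

So $(\mathfrak aA^{-1},\mathfrak b')$ is a pair, and by uniqueness it equals $(\mathfrak a,\mathfrak b)$. From $\mathfrak aA=\mathfrak a$ we see that $\mathfrak a$ is an algebra. From $\mathfrak b'=\mathfrak b$ we obtain $\mathfrak a\mathcal F\mathfrak b\subseteq\mathbb F^{M\times M}\mathcal F+\mathcal F\mathfrak b$.

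The argument preserved the dimensions of both components, so it also applies with the two sides interchanged. It shows that $\mathfrak b$ is an algebra and that $\mathfrak a\mathcal F\mathfrak b\subseteq\mathfrak a\mathcal F+\mathcal F\,\mathbb F^{N\times N}$.

For $A\in\mathfrak a$ and $B\in\mathfrak b$ we now have two representations

$$A\mathcal FB=C\mathcal F+\mathcal FB_1=A_1\mathcal F+\mathcal FD,\qquad A_1\in\mathfrak a,\ B_1\in\mathfrak b.$$

Then $(C-A_1,D-B_1)\in E(\mathcal F)$, whence $C\in\mathfrak a$. This proves (5). ∎

**Theorem 1 (An Ansatz Space of Largest Dimension).** *Let $(\mathfrak a,\mathfrak b)$ be the leading $\mathcal F$-pair for $\mathcal F$. Then $\mathbb A(\mathcal F):=\mathfrak a\mathcal F+\mathcal F\mathfrak b$ is of type $\mathcal F$, and*

$$\dim\mathbb A(\mathcal F)=d(\mathcal F)=\nu(\mathcal F,\mathcal F)-\dim E(\mathcal F).\tag{6}$$

*Proof.* By (5), $(A,B)\mapsto A\mathcal FB$ maps $\mathfrak a\times\mathfrak b$ into $\mathbb A(\mathcal F)$. Its differential at $(I,I)$ is $(A,B)\mapsto A\mathcal F+\mathcal FB$, which is onto. Over $\mathbb C$, the image of the pairs of nonsingular matrices therefore contains a nonempty Zariski open subset of $\mathbb A(\mathcal F)$. So this space is of type $\mathcal F$.

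Since $E(\mathcal F)\subseteq\mathfrak a\times\mathfrak b$, the kernel of the differential has dimension $\dim E(\mathcal F)$. Hence $\mathbb A(\mathcal F)$ attains the bound of Lemma 2. ∎

**Theorem 2 (Equivalence Condition for $\mathbb A(\mathcal F)$).** *For $\mathcal L\in\mathbb A(\mathcal F)$, each of the following conditions implies the other two.*

1. *$\mathcal L$ is strictly equivalent to $\mathcal F$.*
2. *$\mathcal L=A\mathcal FB$ with nonsingular $A\in\mathfrak a$ and $B\in\mathfrak b$.*
3. *$\mathfrak a\mathcal L+\mathcal L\mathfrak b=\mathbb A(\mathcal F)$.*

*Proof.* By Lemma 3, $\mathbb A(\mathcal F)$ is stable under premultiplication by $\mathfrak a$ and postmultiplication by $\mathfrak b$.

1 ⇒ 2. The linear map $(A,B)\mapsto A\mathcal F-\mathcal LB$ sends $\mathfrak a\times\mathfrak b$ into $\mathbb A(\mathcal F)$. By (6), its kernel has dimension at least $\dim E(\mathcal F)=\dim\operatorname{Hom}(\mathcal F,\mathcal L)$. So the kernel is all of $\operatorname{Hom}(\mathcal F,\mathcal L)$ and contains a pair of nonsingular matrices. For this pair, $\mathcal L=A\mathcal FB^{-1}$ and $B^{-1}\in\mathfrak b$.

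2 ⇒ 3. We have $\mathfrak a\mathcal L+\mathcal L\mathfrak b=A(\mathfrak a\mathcal F+\mathcal F\mathfrak b)B=\mathbb A(\mathcal F)$.

3 ⇒ 1. The argument of Theorem 1 shows that $\mathbb A(\mathcal F)$ is also of type $\mathcal L$. So it contains a pencil equivalent to both $\mathcal F$ and $\mathcal L$. ∎

The third condition is a rank test on one constant matrix. The second reduces the recovery of eigenvectors and minimal bases from $\mathcal L$ to their recovery from $\mathcal F$.

## 4. The Form and the Dimension of $\mathbb A(\mathcal F)$

In this section we work over $\mathbb C$ and assume that $\mathcal F=\bigoplus Z$ is a direct sum of blocks as in Section 2.2. Sums over blocks count repeated blocks separately. A pencil lies in $T(\mathcal F)$ exactly if each of its blocks $(Z,Z')$ lies in $T_{ZZ'}$.

Scaling block rows or block columns by nonzero numbers preserves $T(\mathcal F)$. By uniqueness, the leading $Y$-pair is therefore the direct sum of its block components

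$$\mathfrak a_{ZY}\subseteq\mathbb C^{m_Z\times m_Y},\qquad \mathfrak b_{YZ}\subseteq\mathbb C^{n_Y\times n_Z}.$$

The algebras of Lemma 3 contain the block projections, so they too are the direct sums of their blocks. Moreover, $A\mathcal FB=\sum_YA_{\bullet Y}YB_{Y\bullet}$, where $A_{\bullet Y}$ is the block column of $A$ and $B_{Y\bullet}$ the block row of $B$ belonging to $Y$. Consequently, **the block column $Y$ of $\mathfrak a$ and the block row $Y$ of $\mathfrak b$ form the leading $Y$-pair**. We will show that this pair has the following form.

**Definition 3 (Threshold Pairs).** For an integer $g$ with $0\le g\le2\omega$, the *threshold pair at $g$* has the components

$$\mathfrak a_{ZY}=\begin{cases}\text{full},&\pi(Z)\le g+1,\\ \operatorname{Hom}_\ell(Y,Z),&\pi(Z)>g+1,\end{cases}\qquad \mathfrak b_{YZ}=\begin{cases}\text{full},&\pi(Z)\ge g,\\ \operatorname{Hom}_r(Z,Y),&\pi(Z)<g.\end{cases}\tag{7}$$

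If $\mathcal F$ has a regular block, the values $g=\omega-1$ and $g=\omega$ are excluded.

To see that (7) is a pair, let $A\in\mathfrak a_{ZY}$ and $B\in\mathfrak b_{YZ'}$. If $A\in\operatorname{Hom}_\ell(Y,Z)$ or $B\in\operatorname{Hom}_r(Z',Y)$, then $AYB\in T_{ZZ'}$ by definition. Otherwise $\pi(Z)\le g+1\le\pi(Z')+1$, the two blocks are not both regular, and (4) applies.

### 4.1. Pencils without a Regular Block

Let $\mathcal K$ be a nonempty direct sum of singular blocks. Every threshold pair for $\mathcal K$ is contained in one for which $g$ is the position of a block of $\mathcal K$. Indeed, raise $g$ to the next occupied position, or lower it to the last one if there is no next. So for an optimal threshold pair we may take $g$ to be an occupied position.

The group $\mathrm{SL}_2(\mathbb C)$ acts on pencils by $\mathcal E^\gamma(\lambda,\mu)=\mathcal E((\lambda,\mu)\gamma)$. The block $L_c^T$ is the matrix of multiplication by $\lambda y-\mu x$ from binary forms of degree $c-1$ in $x,y$ to those of degree $c$. The factor $\lambda y-\mu x$ is unchanged when $\gamma$ is applied to both pairs of variables. Hence every singular block satisfies

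$$Z^\gamma=\rho_Z(\gamma)^{-1}Z\,\sigma_Z(\gamma)\tag{8}$$

with representations $\rho_Z,\sigma_Z$ that are irreducible whenever their dimension is positive.

We also need the Clebsch–Gordan rule. It states that the tensor product of irreducible representations of dimensions $i\ge j\geq 1$ is a direct sum of $j$ irreducible ones, of dimensions $i+j-1,\,i+j-3,\dots,i-j+1$.

**Lemma 4.** *Let $\mathfrak c\subseteq\operatorname{End}(V)$ be an algebra that contains $I$ and is stable under conjugation by an irreducible representation of $\mathrm{SL}_2(\mathbb C)$ on $V$. Then $\mathfrak c=\mathbb CI$ or $\mathfrak c=\operatorname{End}(V)$.*

*Proof.* If $\mathfrak r$ is the radical of $\mathfrak c$, then $\mathfrak rV$ is a proper invariant subspace, so $\mathfrak r=0$. The connected group fixes each of the finitely many central idempotents of $\mathfrak c$. By irreducibility, $\mathfrak c$ is simple. Thus $V=V'\otimes V''$ and $\mathfrak c=\operatorname{End}(V')\otimes I$.

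All derivations of $\operatorname{End}(V')$ are inner. So each $x\in\mathfrak{sl}_2$ acts as $x'\otimes I+I\otimes x''$ with unique traceless $x',x''$, and $x\mapsto x'$ and $x\mapsto x''$ are representations. By the Clebsch–Gordan rule, one of the two factors has dimension one. ∎

**Lemma 5.** *Let $Z'$ be a singular block, $Z$ a block with $\pi(Z)\ge\pi(Z')+2$, and $Y$ any pencil.*

1. *If $AYB\in T_{ZZ'}$ for a fixed $A$ and all $B$, then $A\in\operatorname{Hom}_\ell(Y,Z)$.*
2. *If $Z$ is singular and $AYB\in T_{ZZ'}$ for a fixed $B$ and all $A$, then $B\in\operatorname{Hom}_r(Z',Y)$.*

*Proof.* The second claim is the transpose of the first. Let $W$ be the space of all columns $w$ of $m_Z$ linear forms such that $wv^T\in T_{ZZ'}$ for all constant $v$. It contains $Z\mathbb C^{n_Z}$ and the columns of $AY$. So it suffices to prove $W=Z\mathbb C^{n_Z}$.

Suppose $Z$ is singular. By (8), both spaces are invariant under $w\mapsto\rho_Z(\gamma)w^\gamma$. Under this action the space of all columns splits into irreducible parts of dimensions $m_Z+1$ and $m_Z-1$, the second possibly zero. The space $Z\mathbb C^{n_Z}$ has dimension $n_Z=m_Z\pm1$ and is therefore one of these parts. By (4), $W$ is not the whole space. Hence $W=Z\mathbb C^{n_Z}$.

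Suppose $Z$ is regular, so that $Z'=L_c$. Multiply an identity $wv^T=A'L_c+ZB'$ by the homogeneous form of $\Lambda_c$. This gives $(v^T\Lambda_c)Z^{-1}w=B'\Lambda_c$. Thus $\lambda^cZ^{-1}w$ and $\mu^cZ^{-1}w$ are both polynomial, and so is $Z^{-1}w$. Being homogeneous of degree zero, it is constant. ∎

**Lemma 6.** *Let $Y$ be a block, not necessarily of $\mathcal K$. Suppose that in the leading $Y$-pair for $\mathcal K$ every $\mathfrak b_{YZ}$ with $\pi(Z)<\pi(Y)$ and every $\mathfrak a_{ZY}$ with $\pi(Z)>\pi(Y)$ is zero or full. Then this pair is a threshold pair.*

*Proof.* By optimality, it suffices to show that the pair is contained in a threshold pair.

If one of these $\mathfrak b_{YZ}$ is nonzero, let $g$ be the least position at which this happens. Then $\mathfrak b_{YZ}=0$ for $\pi(Z)<g$, and Lemma 5 gives $\mathfrak a_{ZY}\subseteq\operatorname{Hom}_\ell(Y,Z)$ for $\pi(Z)>g+1$.

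If one of these $\mathfrak a_{ZY}$ is nonzero, let $g+1$ be the greatest position at which this happens, and use the second part of Lemma 5 in the same way.

If all these components vanish, take $g=\pi(Y)$. ∎

**Lemma 7.** *For every block $Y$ of $\mathcal K$, the leading $Y$-pair for $\mathcal K$ is a threshold pair.*

*Proof.* Let $(\mathfrak a,\mathfrak b)$ be the leading $\mathcal K$-pair, and put $\rho=\bigoplus\rho_Z(\gamma)$ and $\sigma=\bigoplus\sigma_Z(\gamma)$. By (8), $(\rho\mathfrak a\rho^{-1},\sigma\mathfrak b\sigma^{-1})$ is again a pair, so it equals $(\mathfrak a,\mathfrak b)$. All block components are therefore invariant under $\mathrm{SL}_2(\mathbb C)$. By Lemma 4, each $\mathfrak b_{ZZ}$ is full or consists of scalar matrices.

Let $\pi(Z)<\pi(Y)$ and $0\neq B\in\mathfrak b_{YZ}$. We show that $\mathfrak b_{YZ}$ is full. This is clear if $n_Y=n_Z=1$. In all other cases, (3) shows that

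$$H=\operatorname{Hom}_r(Y,Z)\subseteq\mathfrak b_{ZY}$$

has dimension at least two. By (8), the common kernel of $H$ is a proper invariant subspace, so it is zero. Hence $CB\ne0$ for some $C\in H$.

Suppose that both $\mathfrak b_{YY}$ and $\mathfrak b_{ZZ}$ consist of scalar matrices. Then $CB$ is a nonzero scalar matrix, and so is $BC$, since $C(BC)B\ne0$. Thus $B$ is invertible. Now $HB\subseteq\mathbb CI$ gives $\dim H\le1$, a contradiction.

So at least one of $\mathfrak b_{YY}$ and $\mathfrak b_{ZZ}$ is full. In the first case, $\mathfrak b_{YZ}$ consists of all matrices that vanish on a certain subspace. In the second case, it consists of all matrices with range in a certain subspace. In either case this subspace is invariant. Irreducibility and $\mathfrak b_{YZ}\ne0$ imply that $\mathfrak b_{YZ}$ is full.

We used only that $\mathfrak b$ is an invariant algebra containing $\operatorname{Hom}_r(\mathcal K,\mathcal K)$. After transposition, the same argument applies to $\mathfrak a_{ZY}$ with $\pi(Z)>\pi(Y)$. Lemma 6 finishes the proof. ∎

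### 4.2. The Regular Block

A regular block does not satisfy (8), so it needs separate treatment. We first show that

$$\nu(R,Y)\le\delta n_Y+\dim\operatorname{Hom}(Y,R)\tag{9}$$

for every pencil $Y$.

After a common linear substitution of $(\lambda,\mu)$ and a strict equivalence, we have $R=\lambda I-\mu J$. Write $Y=\lambda Y_1+\mu Y_0$. The functional $\lambda X_1+\mu X_0\mapsto\operatorname{tr}(X_0+JX_1)$ vanishes on $T(R)$. Every pair therefore satisfies

$$\operatorname{tr}\big((AY_0+JAY_1)B\big)=0\qquad(A\in\mathfrak a,\ B\in\mathfrak b).$$

The map $A\mapsto AY_0+JAY_1$ has kernel $\operatorname{Hom}_\ell(Y,R)$. So $\mathfrak b$ has codimension at least $\dim\mathfrak a-\dim\operatorname{Hom}(Y,R)$ in $\mathbb C^{n_Y\times\delta}$, which is (9).

**Lemma 8.** *Let $Y$ be a block of $\mathcal K\oplus R$. If the leading $Y$-pair for $\mathcal K$ is a threshold pair, then so is the leading $Y$-pair for $\mathcal K\oplus R$.*

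*Proof.* Choose the threshold $g$ for $\mathcal K$ to be the position of a block $Z'$ of $\mathcal K$. Consider the threshold pair at $g$ for $\mathcal K\oplus R$. Its two $R$-components have total dimension

$$\delta n_Y+\dim\operatorname{Hom}(Y,R)\quad\text{if }g<\omega,\qquad \delta m_Y+\dim\operatorname{Hom}(R,Y)\quad\text{if }g>\omega.$$

These two numbers are equal. This follows from (3) if $Y$ is singular and is trivial if $Y=R$.

The leading $Y$-pair for $\mathcal K\oplus R$ splits into a pair for $\mathcal K$ and a pair for $R$. By (9), its size is at most that of the threshold pair. So the threshold pair is optimal, and the $\mathcal K$-part of the leading pair is optimal for $\mathcal K$.

Apply Lemma 1 to both $\mathcal K$ and $\mathcal K\oplus R$. The first component of this $\mathcal K$-part is contained in that of the threshold pair and also contains it. Hence the two $\mathcal K$-parts agree.

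It remains to show that the component $\mathfrak a_{RY}$ of the leading pair is not larger than that of the threshold pair. For $g>\omega$ the latter is full. For $g<\omega$ the component $\mathfrak b_{YZ'}$ is full, and Lemma 5 gives $\mathfrak a_{RY}\subseteq\operatorname{Hom}_\ell(Y,R)$. ∎

**Lemma 9.** *For every regular pencil $Y$, the leading $Y$-pair for $\mathcal K$ is a threshold pair.*

*Proof.* First let $Y$ be $1\times1$. Every $Y$-pair for $\mathcal K$ extends to one for $\mathcal K\oplus Y$ by setting $\mathfrak a_{YY}=\mathfrak b_{YY}=\mathbb C$. So the leading $Y$-pair for $\mathcal K$ consists of the components $\mathfrak a_{ZY}$ and $\mathfrak b_{YZ}$, with $Z$ singular, of the algebras $\mathfrak a,\mathfrak b$ that belong to $\mathcal K\oplus Y$.

By Lemmas 7 and 8, for singular $Z$ the component $\mathfrak b_{ZZ}$ is full or equal to $\operatorname{Hom}_r(Z,Z)=\mathbb CI$. Suppose $Z=L_c$ and $\mathfrak b_{YZ}$ contains a nonzero row. By (3), $\mathfrak b_{ZY}\supseteq\operatorname{Hom}_r(Y,Z)$ contains a nonzero column. Their product is a matrix of rank one in $\mathfrak b_{ZZ}$. So $\mathfrak b_{ZZ}$ is full, and then $\mathfrak b_{YZ}\supseteq\mathfrak b_{YZ}\mathfrak b_{ZZ}$ is full. The transposed argument applies to $\mathfrak a_{ZY}$ for $Z=L_a^T$. Lemma 6 settles this case.

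Now let $Y$ have order $\delta$. By (3), the dimensions of the two components of a threshold pair are $\delta$ times numbers that depend only on $\mathcal K$ and $g$. In particular, one threshold $g$ gives the leading pair for all $1\times1$ regular pencils.

We may assume that $Y$ is upper triangular. Let $(\mathfrak a,\mathfrak b)$ be any $Y$-pair for $\mathcal K$. For $1\le i\le\delta$, define two spaces:

- $\mathfrak a_i$ consists of the $i$-th columns of those $A\in\mathfrak a$ whose first $i-1$ columns vanish.
- $\mathfrak b_i$ consists of the $i$-th rows of those $B\in\mathfrak b$ whose last $\delta-i$ rows vanish.

For such $A$ and $B$, only the diagonal entry $Y_{ii}$ contributes to $AYB$. So $(\mathfrak a_i,\mathfrak b_i)$ is a $Y_{ii}$-pair. Also, $\dim\mathfrak a=\sum_i\dim\mathfrak a_i$ and $\dim\mathfrak b=\sum_i\dim\mathfrak b_i$.

It follows that the threshold $Y$-pair at $g$ is optimal. If $(\mathfrak a,\mathfrak b)$ is optimal too, then every $(\mathfrak a_i,\mathfrak b_i)$ is optimal. By Lemma 1, $\dim\mathfrak a$ is then at most the dimension of the first component of the threshold pair. So the threshold pair is leading. ∎

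To state the result, let $\Gamma=\{0,1,\dots,2\omega\}\setminus\{\omega-1,\omega\}$. For a block $Y$ of $\mathcal F$ and $g\in\Gamma$, put

$$\varphi_Y(g)=\sum_{\pi(Z)\le g+1}m_Ym_Z+\sum_{\pi(Z)>g+1}h(Y,Z)+\sum_{\pi(Z)\ge g}n_Yn_Z+\sum_{\pi(Z)<g}h(Z,Y),$$

where $Z$ runs through the blocks of $\mathcal F$.

**Theorem 3 (Characterization of $\mathbb A(\mathcal F)$).** *Let $\mathcal F$ be a real or complex pencil, written as a direct sum of blocks as in Section 2.2. The largest dimension of a vector space of type $\mathcal F$ is*

$$d(\mathcal F)=\sum_Y\max_{g\in\Gamma}\varphi_Y(g)-\sum_{Y,Z}h(Y,Z).\tag{10}$$

*It is attained by $\mathbb A(\mathcal F)=\mathfrak a\mathcal F+\mathcal F\mathfrak b$. For each block $Y$, the components $\mathfrak a_{ZY}$ and $\mathfrak b_{YZ}$ are given by (7), where $g$ is the largest maximizer of $\varphi_Y$.*

*Proof.* By Lemma 1 we may work over $\mathbb C$. For every block $Y$ of $\mathcal F$, the leading $Y$-pair is a threshold pair with $g\in\Gamma$. If $\mathcal F$ has a singular block, this follows from Lemmas 7–9. If $\mathcal F=R$, the threshold pair at $2\omega$ attains (9) and has a full first component, so it is leading.

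By (3), the threshold $Y$-pair at $g$ has size $\varphi_Y(g)$ if $Y$ is singular. For $Y=R$ it has size $\varphi_R(g)+\dim E(R)$, because exactly one of $\mathfrak a_{RR}$ and $\mathfrak b_{RR}$ falls under the second case of (7). The first component of a threshold pair grows with $g$. So the leading pair belongs to the largest maximizer.

Finally, (3) gives $\dim E(\mathcal F)=\sum_{Y,Z}h(Y,Z)+\dim E(R)$, where the last term is absent if there is no regular block. Substituting into (6), the terms $\dim E(R)$ cancel and (10) remains. ∎

**Remark 2.** The number $d(\mathcal F)$ depends only on the minimal indices and on $\delta$. The locations of the eigenvalues and the sizes of their Jordan blocks play no role.

## 5. The Spaces $\mathbb A(\mathcal F)$ and the Block Kronecker Ansatz Spaces

The characterization in [10, Thm. 1] can be written as $\mathbb G_{\eta+1}(P)=\mathfrak a_0\mathcal F_{\eta,P}+\mathcal F_{\eta,P}\mathfrak b_0$ with the algebras

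$$\mathfrak a_0=\left\{\begin{bmatrix}\alpha I&B_1\\0&C_1\end{bmatrix}\right\},\qquad \mathfrak b_0=\left\{\begin{bmatrix}\beta I&0\\B_2&C_2\end{bmatrix}\right\},$$

partitioned as in (1). So the block Kronecker ansatz spaces have the same general shape as the spaces of Theorem 1. The next theorem shows that this choice of algebras never gives the largest dimension.

**Theorem 4 (Largest Ansatz Spaces for $P$).** *Let $P$ be a real or complex $m\times n$ matrix polynomial of degree $k=\epsilon+\eta+1\ge2$ and normal rank $r$. Let $c_i$ and $a_j$ be its right and left minimal indices, and let $\delta$ be the number of its finite and infinite eigenvalues, counted with multiplicity. Put $s=\epsilon n+\eta m$.*

1. *Almost every pencil in $\mathbb A(\mathcal F_{\eta,P})$ is a strong linearization of $P$ with right minimal indices $c_i+\epsilon$ and left minimal indices $a_j+\eta$. The pencils in this space with these properties are exactly those that satisfy the conditions of Theorem 2.*
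2. *No vector space of larger dimension has the property that almost all of its pencils are such linearizations.*
3. *The dimension of $\mathbb A(\mathcal F_{\eta,P})$ is given by (10), applied to the blocks $L_{c_i+\epsilon}$ and $L_{a_j+\eta}^T$ and a regular block of order $\delta$. It satisfies*

$$\dim\mathbb A(\mathcal F_{\eta,P})-\dim\mathbb G_{\eta+1}(P)\ \ge\ r\,(s+\max\{m,n\})-1\ >\ 0 .$$

*Proof.* Write $\mathcal F=\mathcal F_{\eta,P}$. By Kronecker's theorem, the strong linearizations with the stated minimal indices are exactly the pencils strictly equivalent to $\mathcal F$. So all claims except the inequality follow from Theorems 1–3.

The spaces $\mathbb F^{M\times M}\mathcal F$ and $\mathcal F\,\mathbb F^{N\times N}$, with $M=m+s$ and $N=n+s$, are of type $\mathcal F$. Since $\mathcal F$ has normal rank $r+s$, they show that

$$d(\mathcal F)\ge(s+\max\{m,n\})(s+r).$$

Now use $s\max\{m,n\}\ge(k-1)mn$ and (2). ∎

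Formula (10) simplifies when the minimal indices on each side are nearly equal.

**Corollary 1 (Balanced Minimal Indices).** *Let the $M\times N$ pencil $\mathcal F$ have $q$ right minimal indices with sum $e$, $p$ left minimal indices with sum $a$, and $\delta$ eigenvalues. Assume that any two right minimal indices differ by at most one, and likewise on the left. With $\Delta=(a+p)-(e+q)$,*

$$d(\mathcal F)=N(2e+a+\delta)+e(\Delta-q)_++\delta\Delta_++a(\Delta+p)_+ .$$

*Proof.* Let $g_-$ be the least position of a right singular block, or $0$ if there is none. Let $g_+$ be the least position of a left singular block, or $2\omega$ if there is none. By the assumption, every threshold pair with $g\in\Gamma$ is contained in the one at $g_-$ or the one at $g_+$.

For a right singular block $Z$, the expression inside the positive part in $h(Y,Z)$ is nonnegative for every block $Y$ of $\mathcal F$. Summing over all $Y$ and all such $Z$ gives $Me+N(e+q)-2Ne$. Hence

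$$\sum_Y\varphi_Y(g_-)-\sum_{Y,Z}h(Y,Z)=Me+N^2-\big(Me+N(e+q)-2Ne\big)=N(2e+a+\delta),$$

where we used $N=e+q+\delta+a$.

The values of $h$ in Section 2.2 give

$$\varphi_Y(g_+)-\varphi_Y(g_-)=\begin{cases}j(\Delta-q),&Y=L_j,\\ \delta\Delta,&Y=R,\\ j(\Delta+p),&Y=L_j^T.\end{cases}$$

Adding the positive parts of these differences proves the formula. ∎

**Example 1.** Let $P$ be $n\times n$ of normal rank $n-1$, with right minimal index $c_1$ and left minimal index $a_1$. Put $e=c_1+\epsilon$ and $a=a_1+\eta$. Then $\dim\mathbb G_{\eta+1}(P)=k(k-1)n^2+1$, whereas Corollary 1 gives

$$d(\mathcal F_{\eta,P})=kn\big(kn-1+\max\{e,a\}\big)+\begin{cases}e,&e=a,\\0,&e\ne a.\end{cases}$$

For instance, take

$$P(\lambda)=\begin{bmatrix}\lambda^3&\lambda\\ \lambda^2&1\end{bmatrix},\qquad\epsilon=\eta=1.$$

Here $\mathcal F_{1,P}$ is strictly equivalent to $L_3\oplus L_2^T$, and the dimension rises from $25$ to $48$. In the coordinates of this Kronecker form, $\mathbb A(\mathcal F_{1,P})$ consists of all $6\times6$ pencils whose lower left $3\times4$ block vanishes.

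**Example 2.** Let $P$ be the $4\times8$ quadratic polynomial obtained by appending a zero column to

$$\begin{bmatrix}1&\lambda^2\end{bmatrix}\oplus\begin{bmatrix}1&\lambda^2\end{bmatrix}\oplus\begin{bmatrix}1&\lambda^2&0\\0&1&\lambda^2\end{bmatrix},$$

and let $\epsilon=0$ and $\eta=1$. The Kronecker form of (1) is $L_0\oplus L_2\oplus L_2\oplus L_4$, so Corollary 1 does not apply. At the occupied positions, $\varphi_Y(g)$ takes the following values.

| $Y$ | $g=0$ | $g=2$ | $g=4$ |
|---|---|---|---|
| $L_0$ | 12 | 12 | 12 |
| $L_2$ | 38 | 41 | 33 |
| $L_4$ | 67 | 72 | 57 |

Since $\sum_{Y,Z}h(Y,Z)=23$, formula (10) gives the dimension $12+2\cdot41+72-23=143$. By comparison, $\mathbb G_2(P)$ has dimension $49$, and the spaces of all left and all right multiples of (1) have dimensions $64$ and $132$.

## 6. Conclusions

For every real or complex Kronecker canonical form, we determined the largest dimension of a vector space in which almost every pencil has that form. The maximum is attained by a space $\mathfrak a\mathcal F+\mathcal F\mathfrak b$ built from two explicit matrix algebras. The pencils in this space that are strictly equivalent to $\mathcal F$ are exactly the products $A\mathcal FB$ with nonsingular factors from these algebras. For block Kronecker pencils, this replaces the dimension in the main result of [10] by the optimal one, while the elementary divisors and the rule for recovering the minimal indices are retained.

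We have not classified all spaces that attain the maximum. We also leave open the corresponding problem for spaces with a prescribed structure, such as symmetry or block-symmetry.
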